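\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{How much time reversal does Hamiltonian certification need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In large dimension, certifying a Hamiltonian to precision $\eps$ in normalized Frobenius norm takes evolution time $\Theta(1/\eps^2)$ if time only runs forward, and $\Theta(1/\eps)$ if it can be reversed at will. We determine the complexity between these extremes. With at most $r$ reversals, lasting time at most $B$ in total, the optimal evolution time is
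\[
\Theta\Big(\frac1\eps+\frac{1}{\eps^2\,(1+\min\{r,B\})}\Big).
\]
Thus the forward-only lower bound survives any constant number of reversals, however long, while a polynomial speedup is possible with a vanishing fraction of backward time. We prove tight trade-offs in every dimension and every normalized Schatten $p$-norm, $1\le p\le\infty$. For $p\ge2$ they follow from a square-root law that decides, up to a constant factor, whether any given schedule of forward and backward evolution suffices. The same law governs locality testing in large dimension. Our lower bounds allow the direction of time to be chosen adaptively. Our algorithms use a form of amplitude amplification in which many forward queries share one inverse query.
\end{abstract}

\section{Introduction}
Amplitude amplification~\cite{BHMT} runs a process forward and backward about equally often. For a quantum circuit the two directions cost the same. For the natural dynamics of a physical system they do not: forward evolution happens by itself, while backward evolution has to be engineered.

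Recent work shows that the backward steps cannot all be removed. Tang and Wright~\cite{TW} proved this for amplitude amplification and estimation, and Wang, Carolan and Childs~\cite{WCC} for distinguishing two known states with discrete queries. In continuous time, Allen, Caro, Chen, Gur and Lowe~\cite{ACCGL} and Escudero Guti\'errez, Lee and Zur~\cite{ELZ} proved that certifying a $d$-dimensional Hamiltonian, or testing its locality, takes forward evolution time $\Omega(\min\{1/\eps^2,\sqrt d/\eps\})$. In large dimension this matches the testers of~\cite{KL,ST}, and it contrasts with the time $O(1/\eps)$ that suffices with time reversal~\cite{GJWYZ,KL}. Allen et al.\ also found the complexity of certification in both models for all Schatten norms with $p\ge2$. Kale and Kallaugher~\cite{KK} have since extended the forward-only lower bounds to tolerant testing and to other properties.

In these results time reversal is either forbidden or unrestricted. The forward-only lower bounds do not cover even one long echo, and the Heisenberg-limited algorithms spend a constant fraction of their time running backward. This leaves a quantitative question: \emph{how much evolution time does a given amount of time reversal save?} We answer it for Hamiltonian certification, up to constant factors.

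\subsection{Main results}
\paragraph{Certification with limited time reversal.}
Write $\|H\|_{\bar p}=\|H\|_p/d^{1/p}$ for the normalized Schatten $p$-norm and $\|H\|$ for the operator norm. Call a Hamiltonian \emph{admissible} if it is traceless and $\|H\|\le1$. Throughout, $d\ge2$, $0<\eps\le1/16$, and implied constants depend only on $p$.

\begin{problem}[Hamiltonian certification~\cite{GJWYZ,ACCGL}]\label{prob:cert}
Fix $p\in[1,\infty]$ and an admissible $H_0\in\C^{d\times d}$. An algorithm may query the evolution $e^{-iHt}$ of an unknown admissible $H$. It must accept
\begin{itemize}
\item with probability at least $0.99$ if $H=H_0$;
\item with probability at most $0.01$ if $\|H-H_0\|_{\bar p}\ge\eps$.
\end{itemize}
\end{problem}

A run with query times $t_1,t_2,\dots\in\R$ has \emph{total time} $T=\sum_l|t_l|$. Its \emph{schedule} is the function $s\colon[0,T)\to\{\pm1\}$ that equals the sign of $t_l$ on the $l$th of consecutive intervals of lengths $|t_l|$. The \emph{backward time} is the measure of $\{s=-1\}$, and a \emph{reversal} is a maximal interval on which $s=-1$. One reversal may contain any number of queries and control operations. Let $T^*(r,B)$ be the least worst-case total time for Problem~\ref{prob:cert} among algorithms that always use at most $r$ reversals and backward time at most $B$. We take the worst case over $H_0$; all our lower bounds hold for $H_0=0$. Put
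\begin{equation}\label{eq:Ntau}
N=\min\{d,\eps^{-p}\},\qquad \tau=\frac{1}{\eps N^{1/p}}=\max\Big\{1,\frac1{\eps d^{1/p}}\Big\},
\end{equation}
so that $N=d$ and $\tau=1/\eps$ when $p=\infty$.

\begin{theorem}\label{thm:tradeoff}
For every $p\in[2,\infty]$, $r\in\{0,1,\dots,\infty\}$ and $B\in[0,\infty]$,
\[
T^*(r,B)=\Theta\Big(\tau\sqrt N+\frac{\tau N}{1+\min\{r,B/\tau\}}\Big).
\]
\end{theorem}

The certification bounds of~\cite{ACCGL} are the two endpoints $T^*(0,0)=\Theta(\tau N)$ and $T^*(\infty,\infty)=\Theta(\tau\sqrt N)$. Theorem~\ref{thm:tradeoff} shows that their forward-only lower bound holds whenever $r=O(1)$ \emph{or} $B=O(\tau)$, and that it fails as soon as $r$, $B/\tau$ and $N$ all grow. For $p=2$ and $d\ge1/\eps^2$ we get the formula in the abstract. For example, backward time $\eps^{-1/2}$ lowers the total time from $\eps^{-2}$ to $\eps^{-3/2}$, and Heisenberg scaling needs $\Omega(1/\eps)$ separate reversals.

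\paragraph{Arbitrary schedules.}
Theorem~\ref{thm:tradeoff} follows from a finer statement, which assigns a value to every schedule.

\begin{definition}[Gain]\label{def:gain}
Let $u>0$. Cut a schedule $s$ from left to right into \emph{$u$-epochs}, closing each epoch at the first moment when it contains time at least $u$ in each direction. The last epoch may be incomplete. If the epochs have lengths $T_1,\dots,T_m$, the \emph{gain} of $s$ is
\[
\cG_u(s)=\sum_{j=1}^m\sqrt{T_j/u}.
\]
\end{definition}

\begin{theorem}[Square-root law]\label{thm:law}
For every $p\in[2,\infty]$ there are constants $c,C>0$ such that:
\begin{enumerate}
\item[(a)] every algorithm for Problem~\ref{prob:cert} with $H_0=0$ has a run whose schedule satisfies $\cG_\tau(s)\ge c\sqrt N$;
\item[(b)] for every $H_0$ and every schedule with $\cG_\tau(s)\ge C\sqrt N$, some algorithm solves Problem~\ref{prob:cert} and follows $s$ on all its runs.
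\end{enumerate}
\end{theorem}

A forward-only schedule is a single epoch, so (a) then reads $T=\Omega(\tau N)$. In other words, the main theorem of~\cite{ACCGL} holds for \emph{all} algorithms once $T$ is replaced by $(\sum_j\sqrt{T_j})^2$, and in this form it is tight for every schedule.

\paragraph{From Frobenius norm to trace norm.}
In Theorem~\ref{thm:tradeoff}, one reversal is worth the same as backward time $\tau$. For $p<2$ the two resources behave differently.

\begin{theorem}\label{thm:smallp}
Let $1\le p<2$. Put $F(x)=(1+x)^{p-1}$ if $p>1$, and $F(x)=\ln(e+x)$ if $p=1$. For all $r$ and $B$,
\[
T^*(r,B)=\Theta\bigg(\frac{1}{\eps(1+r)}\,F\Big(\frac1{\eps\tau}\Big)+\frac1\eps\,F\Big(\frac{1}{\eps(\tau+B)}\Big)\bigg).
\]
\end{theorem}

For the trace norm with $d\ge1/\eps$, Heisenberg scaling thus needs only $\Theta(\log(1/\eps))$ reversals, but their total length must be $\Omega(1/\eps)$.

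\paragraph{Hamiltonian locality testing.}
In locality testing~\cite{BCO,KL}, $H$ is an admissible Hamiltonian on $\log_2d$ qubits. With the same error probabilities as above, one must accept if $H$ is $k$-local and reject if $\|H-L\|_{\bar2}\ge\eps$ for all $k$-local $L$.

\begin{theorem}\label{thm:local}
Let $k\ge1$ and $d^{-1/2}\le\eps\le2^{-k-4}$. Theorems~\ref{thm:tradeoff} and~\ref{thm:law} hold for testing $k$-locality, with $N=1/\eps^2$, $\tau=1$ and absolute constants.
\end{theorem}

\subsection{Proof overview}
For this overview take $p=2$ and $d\ge1/\eps^2$, so that $\tau=1$.

\subsubsection{Lower bound method}
\paragraph{A transport equation.}
We compare $H=0$ with $H=h\Pi$, where $\Pi$ is one of about $1/\eps^2$ orthogonal blocks and the energy $h$ is random. As in~\cite{ACCGL}, we take a Fourier transform in $h$. The difference between the algorithm's two states becomes a wave on the real line, whose squared norm bounds the distinguishability. A forward query moves part of this wave to the right, a backward query moves part of it to the left, and both feed it from a source near the origin. The wave can grow coherently only by passing over the source repeatedly.

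\paragraph{A moving weight.}
We measure the wave with a weight that decreases in the direction of motion, with a small slope $\lambda$. The resulting loss absorbs the interference with the source, and the weighted squared norm grows at rate $O(\eps^2/\lambda)$. Flipping the slope costs a factor $e^{O(\lambda)}$, and so does moving against it for unit time. Each epoch therefore costs a factor $e^{O(\lambda)}$. Taking $\lambda$ proportional to the square root of the age of the current epoch gives the square-root law. This choice needs no knowledge of the future schedule, so it also handles adaptive algorithms.

\subsubsection{Algorithm}
\paragraph{Sharing an inverse.}
A unit-time query $V$ leaks amplitude about $\eps$ out of a Bell state. We make $K$ forward queries and store the leaked parts in $K$ orthogonal slots of one register. They have total norm about $\eps\sqrt K$. Because the slots form a direct sum rather than a tensor product, a \emph{single} controlled $V^\dagger$ rewinds all of them. The next $K$ queries then add to them coherently. After $m$ rounds the leaked amplitude is about $m\eps\sqrt K$, at a cost of $T\approx mK$ and $r\approx B\approx m$. It is of order one when $Tm\approx1/\eps^2$. An exact telescoping identity makes this rigorous, for rounds of unequal lengths and without knowing the size of the leak.

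\subsection{Discussion}
\paragraph{Comparison with earlier techniques.}
The use of blocks of adjustable rank and of a Fourier transform in the energy comes from~\cite{ACCGL}. Their kernel inequality is false for times of mixed sign, and our weight replaces it. Our progress measure is in the spirit of the continuous-time adversary argument of~\cite{ELZ}, which uses a fixed correction operator for forward evolution. Monotone weights are a standard device in scattering theory, where they are known as positive commutator estimates~\cite{Mourre}. Some special cases are easier. The dependence on $r$ alone can be obtained by a hybrid argument~\cite{BBBV} over the reversals, as we do in Section~\ref{sec:cauchy}. For $p=2$, the dependence on $B$ alone is what one gets from the forward-only bound by scaling $\|H\|$ down until the backward queries are negligible.

\paragraph{Other trade-offs for search.}
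One might expect forward-only queries to act like classical samples. For unstructured search, Rosmanis~\cite{Ros} showed that classical and quantum queries admit no nontrivial trade-off. Theorem~\ref{thm:tradeoff} shows that forward and backward evolution do. Its form resembles the trade-offs between depth and total queries in~\cite{HLS,AGK}. The restriction is different, however: running standard amplitude amplification at bounded depth still spends about half of the queries on inverses.

\paragraph{The price of reversal.}
Suppose backward time costs $\kappa\ge1$ times as much as forward time. Minimizing $T^*(\infty,B)+\kappa B$ shows that for $p\ge2$ the optimal cost is $\Theta(\tau\min\{N,\sqrt{\kappa N}\})$. In Frobenius norm this is $\Theta(\eps^{-1}\min\{\sqrt\kappa,\sqrt d,\eps^{-1}\})$, so only the square root of the price is paid. As in~\cite{ACCGL,ELZ}, we do not charge for control operations. We leave open the trade-offs for tolerant testing, and for locality testing when $\eps<d^{-1/2}$.

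\section{Lower bounds with limited time reversal}\label{sec:lower}
Section~\ref{sec:reduce} derives the lower bounds for $p\ge2$ and for locality from one distinguishing task, which we analyze in Section~\ref{sec:energy}. Section~\ref{sec:cauchy} treats $p<2$.

\paragraph{Computational model.}
We let the schedule depend on measurement outcomes. An algorithm is a finite rooted tree together with an initial unit vector in $\C^d\otimes\C^{d_{\rm anc}}$, where $d_{\rm anc}$ is arbitrary. Each edge $f$ carries an operator $E_f$ and a time $t_f\in\R$, both independent of $H$. The edges leaving any internal node satisfy $\sum_fE_f^\dagger E_f=I$. Traversing $f$ applies $(e^{-iHt_f}\otimes I)E_f$. Each leaf is labelled accept or reject. A \emph{run} is a path from the root to a leaf, and resource bounds apply to every run. This includes the model of~\cite{ACCGL}, in which the query times are fixed in advance.

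Let $\psi_\ell(H)$ be the unnormalized vector at leaf $\ell$, and let $\Psi(H)=\bigoplus_\ell\psi_\ell(H)$, a unit vector. Adding a multiple of $I$ to $H$ changes each $\psi_\ell$ by a phase, and so changes no probability. If the acceptance probabilities under $H$ and $0$ differ by at least $0.98$, so that the final states are at trace distance at least $0.98$, then
\begin{equation}\label{eq:far}
|\langle\Psi(0),\Psi(H)\rangle|\le\sqrt{1-0.98^2}<\tfrac15,\qquad\text{and hence}\qquad\|\Psi(H)-\Psi(0)\|^2\ge1 .
\end{equation}

\subsection{Reductions from a single-block distinguishing task}\label{sec:reduce}
For $2\le n\le d$, split the standard basis into $n$ consecutive blocks of size $\lfloor d/n\rfloor$ or $\lceil d/n\rceil$. Their projectors $\Pi_1,\dots,\Pi_n$ sum to $I$, and each has rank at least $d/(2n)$. Fix once and for all a smooth real function $w_1$ supported in $[1,2]$ with $\int w_1^2=1$, and put $w_\sigma(h)=\sigma^{-1/2}w_1(h/\sigma)$.

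\begin{problem}[Single-block task]\label{prob:block}
Given $n$ and $\sigma>0$, distinguish the zero Hamiltonian from the traceless part of $h\Pi_a$, where $a\in[n]$ is uniform and $h\in[\sigma,2\sigma]$ is independent of $a$ with density $w_\sigma^2$.
\end{problem}

\begin{theorem}\label{thm:block}
Let $0<u\le4/\sigma$, and suppose every run of an algorithm has $\cG_u(s)\le G$. Then, for an absolute constant $C_0$,
\[
\E_{a,h}\|\Psi(h\Pi_a)-\Psi(0)\|^2\le C_0\,\frac{G(G+1)}{n}.
\]
\end{theorem}

The next lemma is proved in Appendix~\ref{app:red}.

\begin{lemma}[Reductions]\label{lem:red}
Let $p\in[1,\infty]$ and $\sigma=4\eps n^{1/p}\le1/2$. Every alternative $H$ in Problem~\ref{prob:block} is admissible and has $\|H\|_{\bar p}\ge\eps$. If moreover $p=2$, $d$ and $n$ are powers of two, and $n\ge2^{2k+1}$, then $H$ is $\eps$-far from every $k$-local Hamiltonian.
\end{lemma}

Under the hypotheses of the lemma, \eqref{eq:far} and Theorem~\ref{thm:block} give $G(G+1)\ge n/C_0$ for any successful tester. Hence
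\begin{equation}\label{eq:gainlb}
\text{for each }0<u\le\frac1{\eps n^{1/p}},\text{ some run has }\cG_u(s)=\Omega(\sqrt n).
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:tradeoff}, \ref{thm:law} and~\ref{thm:local}]
For certification take $n=\min\{d,\lfloor(8\eps)^{-p}\rfloor\}$, with $n=d$ if $p=\infty$. For locality take the largest power of two $n\le(8\eps)^{-2}$, so that $2^{2k+2}\le n\le d$. In both cases Lemma~\ref{lem:red} applies, $2\le n\le N$, and $n=\Omega(N)$. So \eqref{eq:gainlb} with $u=\tau$ gives a run with $\cG_\tau(s)=\Omega(\sqrt N)$.

Each complete $u$-epoch contains backward time at least $u$ and has a change of direction in its interior. A run with at most $r$ reversals changes direction at most $2r$ times. Counting epochs and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:count}
\cG_u(s)^2\le\big(1+\min\{2r,\,B/u,\,T/u\}\big)\,T/u .
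\end{equation}
With $u=\tau$, this yields both $T=\Omega(\tau N/(1+\min\{r,B/\tau\}))$ and $T=\Omega(\tau\sqrt N)$.
\end{proof}

Taking instead $n=2$ and $u=1/(2\eps)$ in \eqref{eq:gainlb} and \eqref{eq:count} recovers the Heisenberg limit for every $p\ge1$:
\begin{equation}\label{eq:heis}
T^*(r,B)=\Omega(1/\eps).
\end{equation}

\subsection{Proof of the lower bound for the single-block task}\label{sec:energy}
We first construct the weight.

\begin{lemma}[Moving weight]\label{lem:weight}
Fix $G\ge0$. To every schedule $s$ with $\cG_1(s)\le G$ one can attach functions $\lambda(t)>0$ and $M(t,x)$, for $0\le t\le T$ and $x\in\R$, whose values at time $t$ depend only on $G$ and the schedule before $t$. The function $M$ is smooth away from finitely many values of $t$, and:
\begin{enumerate}
\item[(i)] $e^{-1}\le M\le1$, and $M$ is nonincreasing in $t$;
\item[(ii)] $\partial_tM+s\,\partial_xM\le-\lambda M/(1+x^2)$ for all but finitely many $t$;
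\item[(iii)] $\int_0^T\mathrm{d}t/\lambda(t)\le22\,G(2G+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=11(2G+1)$. In a $1$-epoch starting at time $t_0$, put $\lambda(t)=\sqrt{1+t-t_0}\,/L$. Define a guess $\hat s(t)$ for the direction: it is $+1$ until the epoch has accumulated backward time $1$, and $-1$ for the rest of the epoch. The guess is wrong for time at most $1$ before it switches. It is also wrong for time at most $1$ afterwards, since the epoch then closes once its forward time reaches $1$. Set
\[
M(t,x)=\exp\Big(-\rho(t)-\lambda(t)\big(\tfrac\pi2+\hat s(t)\arctan x\big)\Big).
\]
Here $\rho(0)=0$, and $\dot\rho=2\lambda$ when $s\ne\hat s$ and $\dot\rho=0$ otherwise. In addition, $\rho$ jumps up by $\pi\lambda(t^-)$ whenever the guess switches or a new epoch starts. We take $\rho$, $\lambda$ and $\hat s$ to be left-continuous.

The factor $\frac\pi2+\hat s\arctan x$ lies in $(0,\pi)$. Hence $M\le1$, and $M$ does not increase at the jumps. Between jumps $\rho$ and $\lambda$ are nondecreasing, so $M$ is nonincreasing and
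\[
\frac{\partial_tM+s\,\partial_xM}{M}\le-\dot\rho-\frac{s\hat s\,\lambda}{1+x^2}\le-\frac{\lambda}{1+x^2},
\]
whether or not $s=\hat s$. This is (ii).

In epoch $j$ we have $\lambda\le\lambda_j:=\sqrt{1+T_j}/L$. This epoch contributes to $-\ln M$ at most $4\lambda_j$ through $\dot\rho$, and at most $\pi\lambda_j$ through the switch. It contributes at most a further $\pi\lambda_j$, through its final jump if it is over and through the $x$-dependent term if not. Complete epochs have length at least $2$, so there are at most $G+1$ epochs and $\sum_j\sqrt{1+T_j}\le2G+1$. Thus $-\ln M\le(4+2\pi)(2G+1)/L\le1$, which completes (i). Finally, epoch $j$ contributes at most $2L\sqrt{T_j}$ to the integral in (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
By rescaling time and energy we may assume $u=1$ and $\sigma\le4$. Write $w=w_\sigma$ and $\varphi(x)=(2\pi)^{-1/2}\int e^{ihx}w(h)\dd h$. By Plancherel's theorem,
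\[
\int(1+x^2)|\varphi'(x)|^2\dd x=\int h^2w^2\dd h+\int\big((hw)'\big)^2\dd h\le64+\int\big((hw_1)'\big)^2\dd h=:J,
\]
and $J$ is an absolute constant.

Fix $a$ and write $\Pi=\Pi_a\otimes I$. At any point of the tree, including during a query, let $\psi(h)$ be the unnormalized vector under the Hamiltonian $h\Pi_a$, and let $t$ be the total time used so far. Define
\[
g(x)=\frac1{\sqrt{2\pi}}\int e^{ihx}w(h)\big(\psi(h)-\psi(0)\big)\dd h,
\qquad
\cE=\int M(t,x)\|g(x)\|^2\dd x .
\]
The weight from Lemma~\ref{lem:weight} depends only on the past, so it is the same for all runs through the given point. The function $g$ is Schwartz, and it vanishes at the root.

At a node, $g$ is replaced on each outgoing edge $f$ by $E_fg$. Since $\sum_fE_f^\dagger E_f=I$, the values of $\cE$ at the starts of these edges sum to its value at the node.

During a query of direction $s$ we have $\partial_t\psi(h)=-ish\Pi\psi(h)$. Therefore
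\[
\partial_tg=-s\,\Pi\,\partial_xg-s\,\varphi'(x)\,\Pi\psi(0).
\]
Now use $2\operatorname{Re}\langle g,\Pi\partial_xg\rangle=\partial_x\|\Pi g\|^2$ and integrate by parts. Since $\partial_tM\le0$ and $\|g\|\ge\|\Pi g\|$, we get
\begin{align*}
\frac{\mathrm d\cE}{\mathrm dt}
&\le\int(\partial_tM+s\,\partial_xM)\,\|\Pi g\|^2\dd x+2\|\Pi\psi(0)\|\int M\,|\varphi'|\,\|\Pi g\|\dd x\\
&\le\int M\Big(-\frac{\lambda}{1+x^2}\|\Pi g\|^2+2|\varphi'|\,\|\Pi\psi(0)\|\,\|\Pi g\|\Big)\dd x
\;\le\;\frac J\lambda\,\|\Pi\psi(0)\|^2 .
\end{align*}
The second step is Lemma~\ref{lem:weight}(ii). The third maximizes the quadratic in $\|\Pi g\|$ and uses $M\le1$. Jumps of $M$ can only lower $\cE$.

Sum these estimates over the tree. At the leaves, use $M\ge e^{-1}$ and Plancherel's theorem. This gives
\[
\E_h\|\Psi(h\Pi_a)-\Psi(0)\|^2\le eJ\sum_{\text{edges }f}\ \int_f\frac{\|(\Pi_a\otimes I)\psi(0)\|^2}{\lambda(t)}\dd t .
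\]
Neither $\psi(0)$ nor $\lambda$ depends on $a$. On the edge $f$, the sum $\sum_a\|(\Pi_a\otimes I)\psi(0)\|^2$ is the probability of traversing $f$ when $H=0$. The average of the right-hand side over $a$ is therefore $eJ/n$ times the expectation of $\int\mathrm dt/\lambda$ over a random run with $H=0$. By Lemma~\ref{lem:weight}(iii), it is at most $22eJ\,G(2G+1)/n$.
\end{proof}

\subsection{Norms weaker than the Frobenius norm}\label{sec:cauchy}
For $1\le p<2$ we use an ensemble that contains many energy scales. Let $H_h=\sum_{a=1}^nh_a\Pi_a$, where the $h_a$ are independent Cauchy variables of scale $\gamma$, so that $\E e^{-ith_a}=e^{-\gamma|t|}$. The exact averaging below is the one that solves Lloyd's model of disorder~\cite{Lloyd}.

\begin{lemma}\label{lem:cauchy}
If every run has total time at most $T$, at most $r$ reversals and backward time at most $B$, then
\[
\E_h|\langle\Psi(0),\Psi(H_h)\rangle|\ge1-\gamma\min\{(2r+1)T,\ T+nB\}.
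\]
\end{lemma}

\begin{proof}
Let $U(h)$ be a product of fixed operators and queries to $H_h$ with times $t_1,\dots,t_q$. Expanding each query over the blocks writes $U(h)$ as a sum of terms $e^{-i\sum_ax_ah_a}U_x$. Here $x_a$ is the sum of the times assigned to block $a$, so $\sum_ax_a=\sum_lt_l$, and $\sum_xU_x=U(0)$. If $b$ is at least the backward time of $U$, then every $x_a+b$ is nonnegative. Hence
\begin{equation}\label{eq:lloyd}
\E_h\big[e^{-ib\sum_ah_a}\,U(h)\big]=e^{-\gamma(nb+\sum_lt_l)}\,U(0).
\end{equation}
Applying this to each run with $b=B$ gives
\[
\E_h|\langle\Psi(0),\Psi(H_h)\rangle|\ge\E_h\big[e^{-iB\sum_ah_a}\langle\Psi(0),\Psi(H_h)\rangle\big]\ge e^{-\gamma(nB+T)},
\]
which proves the second bound.

For the first, cut each run into $2r+1$ possibly empty stages, alternately forward and backward. Each stage ends at a leaf or just before a query of the opposite direction. Keeping the outcomes in a direct sum, stage $j$ is an isometry $U_j(h)$. Let $\chi_j$ be the unit vector entering it when $H=0$. Let $L_j$ be its duration, and let $\E_0$ denote the average over runs when $H=0$. By \eqref{eq:lloyd} with $b=0$, and the symmetry $h\mapsto-h$ for backward stages,
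\[
\E_h\|(U_j(h)-U_j(0))\chi_j\|^2=2-2\,\E_0e^{-\gamma L_j}\le2\gamma\,\E_0L_j .
\]
Telescoping over the stages, the triangle inequality in $L^2$ and Cauchy--Schwarz give
\[
\E_h\|\Psi(H_h)-\Psi(0)\|^2\le\Big(\sum_j\sqrt{2\gamma\,\E_0L_j}\Big)^2\le2\gamma(2r+1)T.
\]
The left-hand side equals $2-2\,\E_h\operatorname{Re}\langle\Psi(0),\Psi(H_h)\rangle$.
\end{proof}

The next lemma is proved in Appendix~\ref{app:red}.

\begin{lemma}\label{lem:cauchynorm}
For $1\le p<2$ there is $c_1\in(0,1]$ such that, for all $2\le n\le d$, with probability at least $c_1$ the traceless part $H$ of $H_h$ satisfies $\|H\|\le2\gamma n$ and $\|H\|_{\bar p}\ge c_1\gamma F(n^{1/p})$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:smallp}]
Let $x$ be either $1/(\eps\tau)$ or $1/(\eps(\tau+B))$. In both cases $x^p\le d$ and $\eps x\le1$. Put $\delta=2c_1^2/5$ and $n=\lfloor(\delta x)^p\rfloor$. If $n<2$, then $F(x)=O(1)$, and the corresponding term of the bound follows from \eqref{eq:heis}.

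Otherwise let $\gamma=\eps/(c_1F(n^{1/p}))$, so that $1/\gamma=\Theta(F(x)/\eps)$. Since $F(y)\ge y^{p-1}$,
\[
\gamma n\le\eps n^{1/p}/c_1\le\tfrac25c_1\,\eps x\le\tfrac12 .
\]
By Lemma~\ref{lem:cauchynorm}, $H$ is admissible and $\eps$-far from zero with probability at least $c_1$. Combining \eqref{eq:far} with Lemma~\ref{lem:cauchy},
\[
\gamma\min\{(2r+1)T,\ T+nB\}\ge\tfrac45c_1 .
\]
For the first choice of $x$ this gives $T=\Omega(F(x)/(\eps(1+r)))$. For the second, $\eps xB\le1$ implies $\gamma nB\le\frac25c_1$, and so $T=\Omega(F(x)/\eps)$.
\end{proof}

\section{Upper bounds with limited time reversal}\label{sec:upper}
All our testers use one subroutine, which we describe for an arbitrary unitary in Section~\ref{sec:amp}. The remaining subsections apply it.

\subsection{Amplification with shared inverses}\label{sec:amp}
Let $V$ be an unknown unitary and $\ket\Phi$ a known unit vector. Fix positive integers $K_1,\dots,K_m$, and put $A=\sum_j\sqrt{K_j}$. We add a \emph{slot register} with basis $\ket0,\ket1,\dots,\ket{\max_jK_j}$. For $k\ge1$, let $X_k$ be the known unitary that swaps $\ket{0,\Phi}$ with $\ket{k,\Phi}$ and fixes all vectors orthogonal to both.

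\begin{algorithm}[Shared-inverse test]\label{alg}
A \emph{sweep} starts in $\ket{0,\Phi}$ and performs the following rounds, for $j=1,\dots,m$.
\begin{enumerate}
\item For $k=1,\dots,K_j$, perform \emph{pass $(j,k)$}: apply $X_k$, then $V$ controlled on the slot being $k$, then $X_k$.
\item If $j<m$:
\begin{enumerate}
\item apply $V^\dagger$ once, controlled on the slot lying in $\{1,\dots,K_j\}$;
\item measure the projector $\sum_{k\ge1}\ket{k,\Phi}\bra{k,\Phi}$, and record a failure if the outcome is $1$;
\item apply a slot unitary that fixes $\ket0$ and maps the uniform superposition over $1,\dots,K_j$ to the uniform superposition over $1,\dots,K_{j+1}$.
\end{enumerate}
\end{enumerate}
The test runs two sweeps in lockstep on separate registers. The first is as above. The second has a clock register, prepared in $\sum_j\sum_{k\le K_j}(A\sqrt{K_j})^{-1/2}\ket{j,k}$. On clock value $(j,k)$, pass $(j,k)$ and all later steps are switched off: unitaries become $I$ and failure projectors become $0$. The test accepts if no failure occurs and a final measurement finds all registers, including the clock, in their initial state.
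\end{algorithm}

The test makes $2K_j$ controlled calls to $V$ in round $j$, and two controlled calls to $V^\dagger$ between consecutive rounds.

\begin{lemma}\label{lem:amp}
If $V\ket\Phi=\ket\Phi$, Algorithm~\ref{alg} always accepts. In general, with $\beta^2=1-|\bra\Phi V\ket\Phi|^2$, it accepts with probability at most
\[
\frac1{1+\Gamma},\qquad\text{where}\quad\Gamma=\frac{A^2\beta^2}{1+(m-1)\beta^2}.
\]
In particular, it accepts with probability at most $(A\beta)^{-2}+A^{-1}$, and it rejects with probability at least $\frac13\min\{1,A^2\beta^2\}$.
\end{lemma}

\begin{proof}
If $V\ket\Phi=\ket\Phi$, every pass and every part of step 2 fixes $\ket{0,\Phi}$, and no failure occurs. For the other claims we may assume $\beta>0$. Let $\alpha=\bra\Phi V\ket\Phi$, and define unit vectors $\ket\eta,\ket\xi\perp\ket\Phi$ by
\[
V\ket\Phi=\alpha\ket\Phi+\beta\ket\eta,\qquad V^\dagger\ket\Phi=\bar\alpha\ket\Phi-\beta\ket\xi .
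\]
Applying $V$ to the second equation and $V^\dagger$ to the first gives
\[
V\ket\xi=-\beta\ket\Phi+\bar\alpha\ket\eta,\qquad V^\dagger\ket\eta=\beta\ket\Phi+\alpha\ket\xi .
\]

We follow the unnormalized state of the first sweep on the branch with no failure. We claim that each round starts in a state of the form $a\ket{0,\Phi}+\sum_{k\ge1}y_k\ket{k,\xi}$. This holds in round $1$, with $y=0$. Suppose it holds in round $j$, and let $a_{j,k}$ be the coefficient of $\ket{0,\Phi}$ just before pass $(j,k)$. That pass leaves the other slots alone and acts as
\[
a_{j,k}\ket{0,\Phi}+y_k\ket{k,\xi}\ \longmapsto\ (\alpha a_{j,k}-\beta y_k)\ket{0,\Phi}+z_k\ket{k,\eta},
\qquad z_k=\beta a_{j,k}+\bar\alpha y_k .
\]
Step 2(a) maps $z_k\ket{k,\eta}$ to $\beta z_k\ket{k,\Phi}+\alpha z_k\ket{k,\xi}$. Step 2(b) removes the first term, losing probability $\beta^2\sum_{k\le K_j}|z_k|^2$. The state again has the claimed form, and step 2(c) preserves it.

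Let $S_j$, $Y_j$ and $Z_j$ be $K_j^{-1/2}$ times the sums over $k\le K_j$ of $a_{j,k}$, $y_k$ and $z_k$, respectively, in round $j$. We have shown that $Z_j=\beta S_j+\bar\alpha Y_j$, and step 2(c) ensures that $Y_{j+1}=\alpha Z_j$. With $Z_0=0$, this gives $\beta S_j=Z_j-(1-\beta^2)Z_{j-1}$. Summing over $j$,
\begin{equation}\label{eq:telescope}
\beta\sum_{j=1}^mS_j=Z_m+\beta^2\sum_{j<m}Z_j .
\end{equation}

Let $P$ be the probability that the first sweep has no failure and ends in $\ket{0,\Phi}$. In round $j$ we have $|Z_j|^2\le\sum_{k\le K_j}|z_k|^2$. Counting the failures and the final weight in the slots therefore gives
\[
1-P\ge|Z_m|^2+\beta^2\sum_{j<m}|Z_j|^2 .
\]
The amplitude for the second sweep to have no failure and end in its initial state is
\[
\zeta=\sum_{j,k}\frac{a_{j,k}}{A\sqrt{K_j}}=\frac1A\sum_jS_j .
\]
Cauchy--Schwarz in \eqref{eq:telescope} now yields $\beta^2A^2|\zeta|^2\le(1+(m-1)\beta^2)(1-P)$, that is, $P\le1-\Gamma|\zeta|^2$. As $|\zeta|\le1$, the acceptance probability satisfies
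\[
P|\zeta|^2\le\frac{|\zeta|^2}{1+\Gamma|\zeta|^2}\le\frac1{1+\Gamma}.
\]
The last two claims follow from $1\le m\le A$, which gives $1/\Gamma\le(A\beta)^{-2}+A^{-1}$.
\end{proof}

\subsection{Hamiltonian certification on a prescribed schedule}\label{sec:certub}
Let $D=H-H_0$, let $\ket\Phi=d^{-1/2}\sum_x\ket{xx}$, and let $V_t=e^{-iDt}\otimes I$. If $H=H_0$ then $V_t=I$. In general, let $\omega=|X-Y|$ for independent uniformly random eigenvalues $X,Y$ of $D$. The parameter of Lemma~\ref{lem:amp} for $V_t$ is
\[
\beta_t^2=\E(1-\cos\omega t).
\]
As in~\cite{ACCGL}, we pick $t$ at random to avoid resonances. Put $v(u)=\E\min\{1,u\omega\}^2$. The following estimates are proved in Appendix~\ref{app:spec}.

\begin{lemma}\label{lem:spec}
Suppose $\|D\|_{\bar p}\ge\eps$.
\begin{enumerate}
\item[(a)] If $p<\infty$, then $\E\min\{1,\tau\omega\}^p\ge4^{-p}/N$. If $2\le p\le\infty$, then $v(\tau)=\Omega(1/N)$.
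\item[(b)] There is an absolute $c_2>0$ such that, for every $u>0$ and uniform $t\in[0,u/2]$, we have $\beta_t^2\ge c_2v(u)$ with probability at least $0.999$.
\end{enumerate}
\end{lemma}

Controlled calls cost no extra evolution time, by a standard decoupling argument (see, e.g.,~\cite{DNSM}). Let $Q$ be a known projector on the control registers. For each of the $d^2$ Weyl operators $W$, put $C_W=I\otimes Q+W\otimes(I-Q)$. Since $H$ is traceless,
\begin{equation}\label{eq:twirl}
H\otimes Q=d^{-2}\sum_WC_W(H\otimes I)C_W^\dagger .
\end{equation}
As $H_0$ is known, the Lie--Trotter formula approximates $e^{-itD\otimes Q}$ arbitrarily well, uniformly over admissible $H$. It uses queries that all have the sign of $t$ and have total length $|t|$. Likewise, a uniformly random $t$ can be replaced by a random point of a fine grid. Both errors can be made as small as we like, and we omit them below.

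\begin{lemma}[Scheduling]\label{lem:sched}
Suppose controlled $V$ can be simulated in forward time at most $u/2$, and controlled $V^\dagger$ in backward time at most $u/2$. Let $s$ be a schedule with $\cG_u(s)>\sqrt2$. Then Algorithm~\ref{alg}, for either $V$ or $V^\dagger$, can be run with schedule exactly $s$ and with $A\ge(\cG_u(s)-\sqrt2)/8$.
\end{lemma}

\begin{proof}
Queries can be split into pieces, and unwanted parts of the schedule can be spent on a dummy register. Ignore the last epoch if it is shorter than $2u$; this loses gain at most $\sqrt2$. Sort the remaining epochs into four classes, by the parity of their index and by the direction that takes up at least half of their length, breaking ties arbitrarily. Choose a class carrying at least a quarter of the remaining gain. After exchanging $V$ and $V^\dagger$ if necessary, its direction is forward.

In each chosen epoch, of length $T_j\ge2u$, perform a round with $\lfloor T_j/(2u)\rfloor\ge T_j/(4u)$ passes per sweep. This needs forward time at most $T_j/2$. Between two chosen epochs lies a complete epoch, which supplies the backward time $u$ for the two inverse calls. The resulting $A$ is at least half the gain of the chosen class.
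\end{proof}

Exchanging $V$ and $V^\dagger$ affects neither $\beta$ nor the condition $V\ket\Phi=\ket\Phi$.

\begin{proof}[Proof of Theorem~\ref{thm:law}(b) and of the upper bound in Theorem~\ref{thm:tradeoff}]
Draw $t$ uniformly from $[0,\tau/2]$, and apply Lemma~\ref{lem:sched} to $V_t$ with $u=\tau$. If $H=H_0$ the test accepts. If $\|D\|_{\bar p}\ge\eps$, Lemma~\ref{lem:spec} gives $\beta_t^2=\Omega(1/N)$ with probability at least $0.999$. In that event, since $A\ge(C\sqrt N-\sqrt2)/8$, Lemma~\ref{lem:amp} bounds the acceptance probability by $0.001$ once $C$ is large enough. This proves Theorem~\ref{thm:law}(b).

Given $r$ and $B$, put
\[
m=1+\lfloor\min\{r,B/\tau,\sqrt N\}\rfloor,\qquad \ell=\tau\max\{1,C^2N/m^2\}.
\]
Take $m$ forward intervals of length $\ell$, separated by $m-1$ reversals of length $\tau$. This schedule respects both budgets. It has $m$ epochs, each of length at least $\ell$, so its gain is at least $C\sqrt N$. Its total time is at most $2m\ell=O(m\tau+\tau N/m)$, as required.
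\end{proof}

\subsection{Norms weaker than the Frobenius norm}
When $p<2$, we run the test at several time scales and let them share their reversals.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:smallp}]
Let $\tau_i=2^i\tau$ for $i=0,1,\dots$, stopping at the first $i$ with $\tau_i\ge8/\eps$. Since $\tau\le1/\eps$, all $\tau_i$ are below $16/\eps$. Put $q_i=(\eps\tau_i)^{-p}$. We first show that $\|D\|_{\bar p}\ge\eps$ implies
\begin{equation}\label{eq:scales}
\sum_iq_i\,v(\tau_i)\ge1/128 .
\end{equation}
Let $\omega_*=\min\{\omega,1/\tau\}$. By Lemma~\ref{lem:spec}(a) and \eqref{eq:Ntau}, $\E\omega_*^p\ge(\eps/4)^p$. Values $\omega_*<\eps/8$ contribute at most $\frac12(\eps/4)^p$ to this expectation. If $\omega_*\ge\eps/8$, there is a least $i$ with $\tau_i\omega_*\ge1$, and it satisfies $\tau_i\omega_*\le2$. For this $i$ we have $q_i\min\{1,\tau_i\omega\}^2=q_i\ge(\omega_*/(2\eps))^p$. Taking expectations bounds the sum in \eqref{eq:scales} below by $8^{-p}/2\ge1/128$.

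Let $b=c_3\min\{B,1/\eps\}$, where $c_3\in(0,1]$ is a constant chosen below. Test $i$ is Algorithm~\ref{alg} for $V_t$, with $t$ uniform in $[0,\tau_i/2]$, and with
\[
m_i=1+\min\{r,\lfloor(b/\tau_i)^{p/2}\rfloor\}
\]
rounds of $\lceil q_i/m_i^2\rceil$ passes each. It has $A^2\ge q_i$. By Lemmas~\ref{lem:amp} and~\ref{lem:spec}(b), it rejects a far instance with probability $\Omega(\min\{1,q_iv(\tau_i)\})$. By \eqref{eq:scales}, these probabilities sum to at least an absolute constant. We run $R$ independent copies of every test, and reject if any copy rejects. For an absolute constant $R$, a far instance is then accepted with probability at most $0.001$, while $H=H_0$ is accepted.

We perform the $j$th-round passes of all tests first, and then all the inverse calls that follow them, for $j=1,2,\dots$. This uses at most $\max_im_i-1\le r$ reversals. Since $p<2$, the backward time is at most
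\[
R\sum_i(m_i-1)\tau_i\le R\sum_{\tau_i\le b}b^{p/2}\tau_i^{1-p/2}=O(b),
\]
which is at most $B$ if $c_3$ is small enough. The forward time is at most $R\sum_i(m_i\tau_i+q_i\tau_i/m_i)$. Here $\sum_im_i\tau_i=O(1/\eps)$, and
\[
\eps\sum_i\frac{q_i\tau_i}{m_i}\le\frac1{1+r}\sum_i(\eps\tau_i)^{1-p}+\sum_{\tau_i\ge b}(\eps\tau_i)^{1-p}+\sum_{\tau_i<b}(\eps\tau_i)^{1-p}\Big(\frac{\tau_i}{b}\Big)^{p/2}.
\]
For every $y>0$ we have $\sum_{\tau_i\ge y}(\eps\tau_i)^{1-p}=O(F(1/(\eps y)))$: the series is geometric if $p>1$, and we count its terms if $p=1$. This bounds the first sum with $y=\tau$ and the second with $y=\max\{\tau,b\}$. The third sum is empty unless $b>\tau$. In that case it is an increasing geometric series of total $O((\eps b)^{1-p})=O(F(1/(\eps b)))$. Finally,
\[
F\Big(\frac1{\eps\max\{\tau,b\}}\Big)=O\bigg(F\Big(\frac1{\eps(\tau+B)}\Big)\bigg),
\]
because the two arguments are comparable if $B\le1/\eps$, and the left side is $O(1)$ otherwise. As $F\ge1$, the total time is as claimed.
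\end{proof}

\subsection{Hamiltonian locality testing}
We suppress transitions from the Bell state to low-weight Paulis. This idea is due to Kallaugher and Liang~\cite{KL}.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:local}]
Let $\Lambda$ project onto the span of the vectors $(W\otimes I)\ket\Phi$, where $W$ ranges over Pauli strings of weight between $1$ and $k$. Put $R=I-2\Lambda$ and
\[
\widetilde H=\tfrac12\big(H\otimes I+R(H\otimes I)R\big),\qquad V=e^{-i\widetilde H/2}.
\]
By \eqref{eq:twirl} and the Lie--Trotter formula, controlled $V$ and $V^\dagger$ cost forward and backward time $1/2$, respectively.

Since $R\ket\Phi=\ket\Phi$, we have $\widetilde H\ket\Phi=(I-\Lambda)(H\otimes I)\ket\Phi$. This vector is orthogonal to $\ket\Phi$. Its norm $\Delta$ is the normalized Frobenius distance from $H$ to the $k$-local Hamiltonians. So $V\ket\Phi=\ket\Phi$ if $H$ is $k$-local. In general, let $X,Y\in[-1,1]$ be independent samples from the spectral measure of $\widetilde H$ in $\ket\Phi$, which has mean $0$ and variance $\Delta^2$. Then
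\[
\beta^2=\E\Big(1-\cos\frac{X-Y}2\Big)\ge\frac{\E(X-Y)^2}{16}=\frac{\Delta^2}{8}.
\]
Far instances therefore have $\beta^2\ge1/(8N)$. Lemmas~\ref{lem:amp} and~\ref{lem:sched} with $u=1$ finish the proof exactly as in Section~\ref{sec:certub}.
\end{proof}

\appendix

\section{Proofs of the reductions}\label{app:red}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
The traceless part $H$ of $h\Pi_a$ has two eigenvalues, of opposite signs and at distance $h$. Hence $\|H\|\le h\le2\sigma\le1$. Both have multiplicity at least $d/(2n)$, and one has modulus at least $h/2$. So
\[
\|H\|_{\bar p}\ge\tfrac\sigma2\,(2n)^{-1/p}=2^{1-1/p}\eps\ge\eps .
\]
For locality, write $n=2^j$, so that $\Pi_a$ fixes the values of the first $j$ qubits. Its Pauli expansion consists of the $n$ strings in $\{I,Z\}^{\otimes j}$, each with coefficient $\pm1/n$. Since $j\ge2k+1$, at least half of them have weight above $k$. By orthonormality of the Pauli strings, $H$ is at distance at least $h/\sqrt{2n}\ge\eps$ from every $k$-local Hamiltonian.
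\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cauchynorm}]
By scaling, take $\gamma=1$. We have $\Pr[|h_a|>n]\le2/(\pi n)$, so with probability at least $1-2/\pi>1/3$ all $|h_a|$ are at most $n$. Condition on this event. Then $\|H\|\le2n$, and the $h_a$ remain independent and symmetric.

Let $Z=\sum_{a\le n/2}|h_{2a}-h_{2a-1}|^p$. In each pair of blocks, one eigenvalue of $H$ has modulus at least $|h_{2a}-h_{2a-1}|/2$. Therefore $\|H\|_{\bar p}^p\ge2^{-p}Z/(2n)$. By Jensen's inequality,
\[
\E Z\ge\lfloor n/2\rfloor\,\E|h_1|^p\ge\lfloor n/2\rfloor\,\frac2\pi\int_0^n\frac{x^p}{1+x^2}\dd x=\Omega(nF(n)).
\]
In particular $\E Z=\Omega(n^p)$. The summands of $Z$ are independent and lie in $[0,(2n)^p]$, so $\operatorname{Var}Z\le(2n)^p\,\E Z=O((\E Z)^2)$. By the Paley--Zygmund inequality, $Z\ge\E Z/2$ with probability $\Omega(1)$. In that event $\|H\|_{\bar p}=\Omega(F(n)^{1/p})=\Omega(F(n^{1/p}))$.
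\end{proof}

\section{Proof of the spectral estimates}\label{app:spec}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
(a) Let $x=\|D\|\le2$. Replacing $D$ by $-D$ if necessary, $x$ is an eigenvalue. The variable $Y+x$ is nonnegative with mean $x$, so Markov's inequality gives $\Pr[Y\ge x/2]\le2/3$. Hence
\begin{equation}\label{eq:top}
\Pr[\omega\ge x/2]\ge1/(3d).
\end{equation}
If $p=\infty$, then $\tau x\ge1$, and \eqref{eq:top} gives $v(\tau)\ge1/(12d)=1/(12N)$.

Now let $p<\infty$. If $\tau x>2$, then $\tau>1$, so $N=d$, and \eqref{eq:top} gives $\E\min\{1,\tau\omega\}^p\ge1/(3N)\ge4^{-p}/N$. Otherwise $\tau\omega\le4$, so $\min\{1,\tau\omega\}\ge\tau\omega/4$. Since $\E Y=0$, Jensen's inequality gives $\E\omega^p\ge\E|X|^p\ge\eps^p$. The first claim follows because $(\tau\eps)^p=1/N$. For $p\ge2$ we also have $v(\tau)\ge\E\min\{1,\tau\omega\}^p$, which gives the second.

(b) Let $\delta=1/2000$. If $z$ is uniform on $[0,y]$, then
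\[
\Pr\big[\operatorname{dist}(z,2\pi\mathbb Z)<\delta\min\{1,y\}\big]\le\delta .
\]
Indeed, for $y\le5$ only the multiple $0$ matters. For $y>5$ the bad set has measure at most $\delta(1+(y+1)/\pi)\le\delta y$.

Apply this to $z=\omega t$ and $y=u\omega/2$, and use $1-\cos z\ge(2/\pi^2)\operatorname{dist}(z,2\pi\mathbb Z)^2$. For each fixed pair of eigenvalues, except with probability at most $\delta$ over $t$,
\[
1-\cos\omega t\ge\frac{\delta^2}{20}\min\{1,u\omega\}^2 .
\]
By Markov's inequality, with probability at least $1-2\delta=0.999$ the pairs violating this bound contribute at most half of $v(u)$. In that event $\beta_t^2\ge\delta^2v(u)/40$.
\end{proof}

\end{document}
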